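# Learning Bayesian Networks under Monotone DAG-Faithfulness: A Short Correctness Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Greiner, Kelly, Bell and Liu showed that their algorithm *SLA* recovers the essential graph of an $N$-variable monotone DAG-faithful model with $O(N^4)$ conditional independence (CI) tests. This paper derives their theorem, with the same algorithm and hypotheses, from one inequality: if $X$ and all nodes of $C$ precede $Y$ in a node ordering, then $I(X,Y)\le I(X,Y\mid C)$. The inequality follows from one observation about paths and the chain rule for mutual information. The proof shortens an approach of Chickering and Meek, and needs no analysis of the algorithm's search for cut-sets.

**Keywords**

Bayesian networks, structure learning, mutual information, d-separation, monotone DAG-faithfulness

## 1 Introduction

The structure of a Bayesian network can be learned by searching, for each pair of variables, for a set that makes them conditionally independent. The *SLA* algorithm of [Cheng *et al.*, 2002] conducts this search greedily, guided by mutual information. Their main result (Theorem 3 there, Theorem 1 here) says that *SLA* is correct for every *monotone DAG-faithful* model. Its proof, in three lemmas and four propositions, has several difficulties:

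- *Following the search.* Deleting a node from a condition-set can open some paths and close others. The proof must control both effects at every step.
- *Ties.* Their Lemma 3.2 takes the opening of a path to increase mutual information strictly, while their definition supplies only a weak inequality.
- *Estimated values.* The search compares two estimates with each other. If the true values are equal, a large sample need not settle the comparison.

We avoid all three by showing that the first step of *SLA* has already found the correct edges. If $X$ precedes $Y$ and the two are not adjacent, then

$$0\;\le\; I(X,Y)\;\le\; I(X,Y\mid Pa(Y))\;=\;0, \tag{1.1}$$

where $Pa(Y)$ is the set of parents of $Y$. Only the middle inequality needs an argument. The discovery that the assumption is restrictive enough to make learning easy belongs to [Chickering and Meek, 2003; 2006]. Our contribution is the direct route through (1.1).

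Section 2 gives the definitions, and Section 3 states the algorithm and the theorem. Section 4 compares the proof with earlier work, and Section 5 concludes. Appendix A contains the whole proof. Appendix B, which the proof does not use, determines the graphs that the assumption allows.

## 2 Bayesian Networks and Mutual Information

### 2.1 Definitions

Let $M$ be the directed acyclic graph (DAG) of a Bayesian network on $N$ finite-valued variables. Fix an ordering of its nodes in which parents precede children. This ordering is used only in the analysis.

**Definition 1:** *Path, collider, open, v-structure.* A *path* is a sequence of distinct nodes in which consecutive nodes are adjacent. An interior node is a *collider* if both of its arcs on the path point into it. A path is *open* given $C$ if each collider is in $C$ or has a descendant in $C$, and no other node of the path is in $C$. We write $Open(X,Y\mid C)$ for the set of such paths between $X$ and $Y$. A condition-set $C$ always excludes $X$ and $Y$.

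An *unshielded triple* is a path $X - Z - Y$ whose ends are not adjacent. It is a *v-structure* if $Z$ is a collider. The *essential graph* of $M$ records its edges and its v-structures. []

We write $I(X,Y\mid C)\ge 0$ for conditional mutual information, and use two textbook facts. The first is the Markov property [Pearl, 1988]:

$$I(X,Y\mid Pa(Y))=0\quad\text{if $X$ precedes $Y$ and $X\notin Pa(Y)$.} \tag{2.1}$$

The second comes from expanding $I(X,\{Y,Z\}\mid W)$ by the chain rule in both orders [Cover and Thomas, 1991]:

$$I(X,Y\mid W\cup\{Z\})-I(X,Y\mid W)\;=\;I(X,Z\mid W\cup\{Y\})-I(X,Z\mid W). \tag{2.2}$$

**Definition 2:** *DAG-faithful, monotone DAG-faithful.* The model is *DAG-faithful* if its conditional independences are exactly those given by the absence of open paths. In particular, $I(X,Y\mid C)=0$ iff $Open(X,Y\mid C)=\emptyset$. It is *monotone DAG-faithful* if also, for all distinct nodes $X,Y$ and all condition-sets $C,C'$,

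$$Open(X,Y\mid C')\subseteq Open(X,Y\mid C)\quad\Longrightarrow\quad I(X,Y\mid C')\le I(X,Y\mid C).$$

This is Definition 5 of [Cheng *et al.*, 2002]. []

### 2.2 Input and Assumptions

The input is a dataset $D$ of complete iid records and a threshold $\varepsilon>0$. A *CI test* computes an empirical value $I_D(X,Y\mid C)$. We call $D$ *sufficiently large* if the tests are reliable:

$$I_D(X,Y\mid C)>\varepsilon \text{ when } I(X,Y\mid C)>0,\qquad I_D(X,Y\mid C)<\varepsilon \text{ when } I(X,Y\mid C)=0. \tag{2.3}$$

There are finitely many tests, and each estimate converges almost surely to its true value. So if $\varepsilon$ is below every positive $I(X,Y\mid C)$, then almost surely (2.3) holds from some sample size on.

## 3 The Learning Algorithm: *SLA*

### 3.1 Overall Algorithm

*SLA* starts from the empty graph and takes four steps.

1. Form the list $L$ of pairs with $I_D(X,Y)>\varepsilon$.
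2. *Thickening.* Join each pair of $L$ for which *EdgeNeeded* returns true.
3. *Thinning.* For each edge whose ends are also joined by another path, call *EdgeNeeded* on the graph without that edge. Delete the edge if the answer is false.
4. Run *OrientEdges*.

Appendix A proves:

**Theorem 1** [Cheng *et al.*, 2002, Theorem 3]**:** On a sufficiently large dataset from a monotone DAG-faithful model, *SLA* returns the essential graph of that model. It performs $O(N^4)$ CI tests. []

### 3.2 Subroutine *EdgeNeeded*

For a pair $X,Y$, this routine tests a condition-set read from the current graph. In each subsequent round it tests every one-node deletion and keeps the one with the least value. If it finds a set with $I_D(X,Y\mid C)<\varepsilon$, it stores that set in the table *CutSet* and returns false. Otherwise it stops when the value rises or at most one node is left, and returns true. For correctness we need only the following property.

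**(E)** If every test on $X,Y$ exceeds $\varepsilon$, the routine returns true and stores nothing.

### 3.3 Orienting Edges

*OrientEdges* performs no tests. It applies three rules in turn.

- **(O1)** Direct each unshielded triple $X - Z - Y$ as $X\to Z\leftarrow Y$ if *CutSet* has no set for $X,Y$, or has one that omits $Z$.
- **(O2)** If an unshielded triple has $X\to Z$ directed and $Z - Y$ undirected, direct $Z\to Y$.
- **(O3)** If $X - Y$ is undirected and a directed path leads from $X$ to $Y$, direct $X\to Y$.

### 3.4 Discussion

Since the proof uses only (E), it holds for every initial condition-set and every way of breaking ties. It also holds however the comparisons between estimates turn out.

We apply Definition 2 as it is stated, to all pairs of nodes, including adjacent ones. We make no claim about variants that impose monotonicity on fewer pairs.

## 4 Related Work

### 4.1 Analysis of the Greedy Search

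[Cheng *et al.*, 2002] argue that the initial condition-set leaves open only paths $X\to Z\leftarrow Y$, that no chosen deletion opens a path, and that every common descendant of $X$ and $Y$ can be deleted. The present proof has no counterpart to any of these three lemmas. The count of tests in Appendix A.2 is theirs.

### 4.2 Analysis of the Assumption

The closest work is [Chickering and Meek, 2003; 2006]. They show that monotonicity and faithfulness are incompatible in realistic settings, and that the compatible structures can be learned with $O(N^2)$ independence tests.

The following outline of their argument is from memory and has not been checked against their full text. They take an unshielded triple that is not a v-structure, and construct two condition-sets with equal sets of open paths. An information identity then contradicts faithfulness. A further graph argument passes from the absence of such triples to learning by marginal tests. Together with Propositions 1.1 and 1.2 below, that route also proves Theorem 1.

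The idea of combining monotonicity with an information identity on three variables should therefore be credited to them. Lemma 1.1 shortens the route in three ways. It needs one inclusion of path sets rather than an equality. It needs no special triple and no appeal to faithfulness. Finally, it treats every non-adjacent pair directly, so the further graph argument disappears.

## 5 Conclusion

Under monotone DAG-faithfulness, conditioning on predecessors of $Y$ cannot reduce the information between $Y$ and another predecessor. Non-adjacent nodes are therefore independent, and the correctness of *SLA* follows at once. The brevity of the proof reflects the strength of the assumption, which Appendix B makes exact. Explaining the empirical success of the greedy search will require a different assumption.

## Appendix A: Proofs

### A.1 Correctness Proof of *SLA*

**Theorem 1:** On a sufficiently large dataset from a monotone DAG-faithful model, *SLA* returns the essential graph of that model. It performs $O(N^4)$ CI tests. []

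The hypotheses of the theorem are in force throughout this appendix.

**Lemma 1.1** If $X$ and all nodes of $C$ precede $Y$, then $I(X,Y)\le I(X,Y\mid C)$. In particular, non-adjacent nodes are independent.

**Proof:** Add the nodes of $C$ one at a time. Let $W$ be the set added so far, and let $Z$ be the next node.

Suppose a path from $X$ to $Z$ visits $Y$. Its latest node in the ordering is $Y$ or comes after $Y$, so it is an interior node and hence a collider. Neither this node nor any of its descendants is in $W$, so the path is not open given $W$.

Thus every path in $Open(X,Z\mid W)$ avoids $Y$, and so stays open when $Y$ is added to $W$. By monotonicity the right side of (2.2) is non-negative, which gives

$$I(X,Y\mid W)\le I(X,Y\mid W\cup\{Z\}).$$

Chaining these inequalities proves the first claim. For a non-adjacent pair, call the later node $Y$, take $C=Pa(Y)$, and apply (2.1). []

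**Proposition 1.1** After Step 3 the graph has exactly the edges of $M$, and *CutSet* is empty.

**Proof:** By Lemma 1.1 and (2.3), no non-adjacent pair enters $L$. An edge of $M$ is an open path given any condition-set, so by faithfulness and (2.3) every test on its ends exceeds $\varepsilon$. Hence $L$ is the edge set of $M$. By (E), Step 2 adds all of $L$, Step 3 deletes nothing, and nothing is stored. []

**Proposition 1.2** Every unshielded triple of $M$ is a v-structure. *OrientEdges* directs all of them, and every direction it assigns agrees with $M$.

**Proof:** The ends of an unshielded triple are independent by Lemma 1.1. By faithfulness the triple is not open given $\emptyset$, so its middle node is a collider. As *CutSet* is empty, (O1) directs every such triple correctly. This leaves nothing for (O2) to do. Rule (O3) agrees with $M$ because $M$ is acyclic. []

The output therefore has exactly the edges and v-structures of $M$, which is the first claim of Theorem 1.

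### A.2 Complexity Analysis for *SLA*

Step 1 makes $\binom N2$ tests. Steps 2 and 3 each call *EdgeNeeded* at most once per pair. A call has at most $N$ rounds of at most $N$ tests, and Step 4 makes no tests. The total is at most $\binom N2(1+2N^2)=O(N^4)$. This completes the proof of Theorem 1. []

The same proof covers the *TPDA* algorithm of [Cheng *et al.*, 2002]. Its draft uses only pairs from $L$, and it makes at most three subroutine calls per pair. Its extra routine *EdgeNeeded_H* also satisfies (E) and uses $O(N^2)$ tests.

## Appendix B: Monotone DAG-Faithful Structures

A second use of (2.2), with the opposite sign, shows exactly which graphs Theorem 1 covers.

**Theorem 2:** A DAG has a monotone DAG-faithful distribution iff each of its connected components is complete. []

**Proof:** Suppose the model is monotone DAG-faithful and some component is not complete. That component contains an unshielded triple, which by Proposition 1.2 is a v-structure $X\to Z\leftarrow Y$. Say $X$ precedes $Y$, and put $W=Pa(Y)$, so that $X,Z\notin W$.

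Take a path in $Open(X,Z\mid W\cup\{Y\})$. The node $Y$ is not a collider on it, since its neighbors on the path would then be non-colliders in $W$. Any collider that has $Y$ as a proper descendant is in $W$ or has a descendant in $W$. So the path is also open given $W$. Monotonicity, (2.2) and (2.1) now give

$$I(X,Y\mid W\cup\{Z\})\le I(X,Y\mid W)=0.$$

But $X\to Z\leftarrow Y$ is open given $W\cup\{Z\}$, which contradicts faithfulness.

Conversely, let every component be complete. Put an independent fair bit on each edge, and let each variable be the tuple of bits on its edges. Distinct components are independent, and every distribution factorizes along a complete DAG, so this is a Bayesian network on the given graph. For every $C$, the value $I(X,Y\mid C)$ is one bit if $X$ and $Y$ are adjacent, and zero if they lie in different components. The model is therefore faithful. It is monotone because these values do not depend on $C$. []

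The term "essential graph" is sometimes taken to require that an edge be directed exactly when all equivalent DAGs agree on its direction. Theorem 1 holds in this sense too. By Theorem 2 there are no unshielded triples, so *OrientEdges* directs no edge. No direction is forced either, since the nodes of a complete component can be ordered arbitrarily.
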